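# Necessary and Sufficient Conditions for Stabilizing Linear Quantum Systems by Directly Coupled Dynamic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear quantum systems can be stabilized by direct coupling when only Hamiltonians may be designed. The controller acts through an arbitrary given set of plant quadratures, called ports, and its field couplings are prescribed. It may contain any finite number of extra undamped modes, with a time-invariant quadratic Hamiltonian of any size and sign. The modes hidden from the ports must be stable. After a static normalization, which is always possible, the remaining condition is one finite matrix test. It is an inertia count if the dissipation seen at the ports is semidefinite at every frequency, and positivity of a Pick matrix otherwise. The test reduces to a trace inequality when the controller contains a lossy cavity, and also for almost every open plant with at least two ports. The same conditions decide whether a guaranteed cost controller exists for sufficiently small Hamiltonian uncertainty. An example gives two independent plants which a controller without dissipation can stabilize together but not separately. In that example the number of controller modes needed is unbounded at fixed plant order.

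## I. Introduction

Coherent feedback controls one quantum system with another, without an intervening measurement. For linear systems, the $H^\infty$ and LQG methods of [3], [4], [7] connect the two through fields and let the designer choose the noise channels of the controller. Direct coupling instead connects them through an interaction Hamiltonian [5].

Xiang, Petersen and Dong designed guaranteed cost controllers by adding a static Hamiltonian to an uncertain plant [2], and then by directly coupling a dynamic controller to it [1]. In [1] the field couplings of both systems are fixed, and only a symmetric Hamiltonian matrix is designed. The design conditions are sufficient and non-convex, and are treated by a rank constrained LMI search at a chosen controller order. In the example of [1], the dynamic controller is certified on a slightly larger parameter range than the static one. A failed search, however, does not show that no controller exists. This leaves a basic question: which plants can controllers of this kind stabilize at all?

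Several earlier results bear on this question. Sichani and Petersen [6] describe the stabilizing field coupled controllers by a quadratic equation in the Youla parameter, and exclude stabilization when the relevant plant block is $(J,J)$-unitary. Rudnicki and Gneiting [8] study the Gaussian states which an unrestricted Hamiltonian can make stationary under a fixed dissipator. Helmke, Rosenthal and Wang [9] treat generic pole placement by static complex symmetric feedback. Negative imaginary systems theory gives stability tests for a given loop, including loops with a lossless component [10]–[12]. None of these works decides whether a Hamiltonian dynamic controller exists for a given partially actuated plant.

In this paper we answer the question for every plant, every port matrix and every prescribed controller coupling, when any finite number of undamped modes may be added. Let $G$ be the transfer function seen at the ports, and let $\Phi(s)=G(s)-G(-s)^T$. We assume that the hidden modes are stable and apply a static normalization.

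- If $\Phi(i\omega)/i$ is semidefinite at every frequency, stabilizability is an inertia condition on the values of $G$ where the sign changes (Theorem 1).
- If it is indefinite at some frequency, only the points where all of $\Phi$ vanishes matter, and the condition is positivity of a Pick matrix (Theorem 2).
- With one lossy cavity in the controller, or for almost every open plant with two or more ports, the only obstruction is the trace of the drift (Theorem 3).
- No bound on the number of controller modes in terms of the plant dimensions exists (Theorem 4). Thus no search at an order fixed by those dimensions is complete.

We use several classical ideas. Interpolation constraints at transmission zeros come from broadband matching [13]. The inertia test is related to the DC gain condition of [10] and uses the generalized positive real lemma [14]. Lemma 7 adapts the use of unipotent elements in strong approximation [17], but is proved directly. We do not compute the least guaranteed cost or the largest tolerable uncertainty.

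Section II describes the system. Section III normalizes it by a static controller. Section IV develops the two tests, and Section V proves that they are exact. Section VI contains the example, and Section VII concludes.

## II. System Description

We use the model of [1]. The plant has $n_P$ modes, with quadratures $x$ satisfying $[x,x^T]=2i\theta$, where $\theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. Its Hamiltonian is $\frac12x^TM_Px$ and its coupling operator is $L_P=\Lambda_Px$. Its drift matrix is
$$A_P=2\theta(M_P+\Omega_P),\qquad \Omega_P=\operatorname{Im}(\Lambda_P^\dagger\Lambda_P).$$
The ports are the entries of $Fx$, where $F\in\mathbb R^{m\times 2n_P}$ is given.

The controller has quadratures $x_K$ and a prescribed coupling $L_K=\Lambda_Kx_K$. Put $\Omega_K=\operatorname{Im}(\Lambda_K^\dagger\Lambda_K)$ and $A_K=2\theta\Omega_K$. Any finite number of undamped modes may be appended, which adds zero columns to $\Lambda_K$. With $\bar x=[x^T\ x_K^T]^T$, $\bar F=\operatorname{diag}(F,I)$ and $\Theta=\operatorname{diag}(\theta,\theta)$, the designed Hamiltonian is $\frac12\bar x^T\bar F^TK\bar F\bar x$. Here $K$ is any real symmetric matrix. The controller is *stabilizing* if
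$$\mathcal A=\operatorname{diag}(A_P,A_K)+2\Theta\bar F^TK\bar F$$
is Hurwitz. It is *closed* if $\Lambda_K=0$.

The prescribed controller modes can be counted as fully actuated plant modes. It therefore suffices to study closed controllers.

Write $X^\sim(s)=X(-s)^T$ for a real rational matrix. The *pole polynomial* of a proper rational matrix is the characteristic polynomial of a minimal realization. It is the least common denominator of all minors [18]. We call a proper real rational matrix $\Gamma$ *lossless* if $\Gamma=\Gamma^\sim$.

A closed controller acts on the plant through the input matrix $2\theta F^T$, with transfer function
$$\Gamma(s)=K_{11}+K_{12}(sI-2\theta K_{22})^{-1}2\theta K_{12}^T. \tag{1}$$
The next lemma is classical [15].

**Lemma 1.** The function (1) is lossless, and every lossless $\Gamma$ has a minimal realization of the form (1). In particular, its pole polynomial is even.

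*Proof:* The first claim follows from $\Gamma=K_{11}-K_{12}(K_{22}+s\theta/2)^{-1}K_{12}^T$. Conversely, let $(A_\Gamma,B_\Gamma,C_\Gamma,D_\Gamma)$ be minimal. Comparison with $\Gamma^\sim$ gives $D_\Gamma=D_\Gamma^T$ and a unique invertible $T$ such that
$$A_\Gamma T=-TA_\Gamma^T,\qquad B_\Gamma=TC_\Gamma^T,\qquad C_\Gamma T=-B_\Gamma^T.$$
The matrix $-T^T$ satisfies the same equations, so $T$ is skew-symmetric. Choose coordinates in which $T=2\theta$. Then $K_{22}=T^{-1}A_\Gamma$ is symmetric. $\square$

The plant is seen through
$$G(s)=F(sI-A_P)^{-1}2\theta F^T,\qquad \Phi=G-G^\sim .$$
The *hidden modes* are the uncontrollable or unobservable eigenvalues of this realization. They belong to every closed loop.

Let $(A,B,C)$ be a minimal realization of $G$, of order $n$, with pole polynomial $d$. For a lossless $\Gamma$ with pole polynomial $\alpha$, the closed loop polynomial is
$$\chi=d\,\alpha\det(I-G\Gamma). \tag{2}$$
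We call $G$ *stabilizable* if $\chi$ is Hurwitz for some lossless $\Gamma$. By Lemma 1, a stabilizing closed controller exists exactly when the hidden modes have negative real parts and $G$ is stabilizable.

Since $CB$ is skew-symmetric, $\Phi=O(s^{-2})$. From now on a *plant* is any square strictly proper real $G$ with this property. If $G=0$ there is nothing to decide. If $G\ne0$ and $\Phi=0$, then $\chi^\sim=\pm\chi$ and $G$ is not stabilizable. We therefore assume $\Phi\neq0$.

The plant is *semidefinite* if the Hermitian matrix $\Phi(i\omega)/i$ is positive or negative semidefinite at each frequency. The sign may depend on the frequency. Otherwise the plant is *indefinite*. A plant with one port is always semidefinite.

Let $r\ge2$ be the order of vanishing of $\Phi$ at infinity, and put $\ell=\lfloor r/2\rfloor$. Take a right coprime polynomial factorization $G=ND^{-1}$, and put
$$\Pi=D^\sim N-N^\sim D=D^\sim\Phi D .$$
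Let $\delta$ be the monic greatest common divisor of the entries of $\Pi$. Since $\delta^\sim=\pm\delta$, there is a factorization
$$\delta=\pm\pi_0\,\eta\,\eta^\sim ,$$
where $\pi_0$ has only simple imaginary roots and $\eta$ is real and monic, with roots in the closed right half plane. The polynomial matrix $dd^\sim\Phi$ has degree $2n-r$ and is divisible by $\delta$. Hence
$$\deg\eta+\ell\le n. \tag{3}$$

## III. Static Coherent Controller

Lossless feedback replaces $G$ by $G_\Gamma=N(D-\Gamma N)^{-1}$, and
$$G_\Gamma-G_\Gamma^\sim=\big((D-\Gamma N)^\sim\big)^{-1}\,\Pi\,(D-\Gamma N)^{-1}. \tag{4}$$
Thus it preserves $r$ and the property of being semidefinite. A constant symmetric $\Gamma$ also preserves $\Pi$ and $\operatorname{tr}A$. It preserves stabilizability too, since it can be absorbed into the controller.

Recall that a matrix is *cyclic* if every eigenvalue has geometric multiplicity one.

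**Lemma 2.** Let $(A,B,C)$ be a minimal realization of a square real $G$, and let $\mathcal S\subset\mathbb C$ be finite. There are arbitrarily small real symmetric $K_0$ such that $A+BK_0C$ is cyclic and has no eigenvalue in $\mathcal S$. If $G-G^\sim$ is nonzero and semidefinite in the above sense, all imaginary eigenvalues can be excluded as well.

*Proof:* Take a generic real vector $v$. At each eigenvalue $z$ of $A$, minimality implies that $Bv$ is outside the column space of $zI-A$ and $v^TC$ is outside its row space. Adding $\epsilon Bvv^TC$ with $\epsilon\neq0$ therefore lowers each geometric multiplicity by one.

A new eigenvalue $z$ has geometric multiplicity one and satisfies $\epsilon g(z)=1$, where $g=v^TGv$. It lies outside $\mathcal S$ for all but finitely many $\epsilon$. In the semidefinite case $\operatorname{tr}\Phi\neq0$, so $g\ne g^\sim$ for generic $v$. Then $g$ is real at only finitely many imaginary points, and new imaginary eigenvalues are avoided in the same way.

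The hypotheses survive this step. Repeating it at most $n$ times proves the lemma. $\square$

We call a plant *normalized* if $A$ is cyclic, $d$ is coprime to $s\delta$, and, in the semidefinite case, $d$ has no imaginary root. By Lemma 2, a small static Hamiltonian normalizes any plant. For a normalized plant, $G$ and $G^\sim$ are analytic at each root of $\delta$, and $\Phi$ vanishes there to the same order as $\delta$.

## IV. Stability Analysis

### A. Storage Realizations

Fix a real odd polynomial $\pi$ of degree $2k-1$ whose roots are simple and imaginary. Let $\pi_*$ be its leading coefficient. Sums over $\sigma$ run over its roots, at which $\pi'$ is real. We write $\operatorname{ind}$ for the number of negative eigenvalues of a Hermitian form.

For $\Psi=\sum_{j\ge0}\psi_js^{-j-1}$ and a vector polynomial $v=\sum_{j<k}v_js^j$ with $v_j\in\mathbb C^m$, define
$$h_\Psi(v)=\sum_{i,j<k}(-1)^iv_i^*\psi_{i+j}v_j .$$
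A *storage realization* of $\Psi$ is a possibly complex, possibly nonminimal realization $(\mathsf A,\mathsf B,\mathsf C)$ together with a nonsingular Hermitian $\mathsf X$ such that
$$\mathsf A^*\mathsf X+\mathsf X\mathsf A\le0,\qquad \mathsf X\mathsf B=\mathsf C^*. \tag{5}$$
We use the following facts.

- Direct sums of storage realizations realize sums.
- If $\Psi$ is real and $\Psi+\Psi^\sim\ge0$ on the imaginary axis away from the poles, then (5) has a symmetric solution for every minimal real realization [14]. This solution is nonsingular, because its kernel is $\mathsf A$-invariant and lies in $\ker\mathsf C$.
- If $\mathsf A$ has no imaginary eigenvalue, then $\operatorname{ind}\mathsf X$ is its number of unstable eigenvalues. Indeed, $\mathsf X\geq0$ on the stable subspace and $\mathsf X\le0$ on the unstable one.
- If $Q$ is Hermitian and nonsingular, then $Q/(s-\sigma)$ has the storage realization $(\sigma I,I,Q)$ with $\mathsf X=Q$. Its form is $v(\sigma)^*Qv(\sigma)$.

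**Lemma 3.** Suppose that the real function $\Psi$ has a storage realization and that $\Psi+\Psi^\sim=O(s^{-2k-1})$. Put $\hat v=\sum_{j<k}\mathsf A^j\mathsf Bv_j$.

(a) We have $h_\Psi(v)=\hat v^*\mathsf X\hat v$.

(b) Suppose also that $\pi\Psi$ is proper, with an invertible value $W_\infty$ at infinity. Then $h_\Psi(v)=(-1)^{k-1}v_{k-1}^*W_\infty v_{k-1}/\pi_*$. Put
$$\mu=m(k-1)+\operatorname{ind}h_\Psi,\qquad w=\det(sI-\mathsf A)\det\Psi .$$
If $\operatorname{ind}\mathsf X=\mu$, the polynomial $w$ has no root in the open right half plane. If $w$ is Hurwitz, then $\operatorname{ind}\mathsf X=\mu$.

*Proof:* Write $\mathsf A^*\mathsf X+\mathsf X\mathsf A=-\mathsf L^*\mathsf L$. On the imaginary axis $\Psi+\Psi^*=V^*V$, where $V=\mathsf L(sI-\mathsf A)^{-1}\mathsf B$. The decay assumption gives $\mathsf L\mathsf A^j\mathsf B=0$ for $j<k$. Induction then gives
$$(\mathsf A^j\mathsf B)^*\mathsf X=(-1)^j\mathsf C\mathsf A^j,\qquad j<k, \tag{6}$$
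which proves (a).

In (b), $\psi_j=0$ for $j<2k-2$ and $\psi_{2k-2}=W_\infty/\pi_*$. This gives the formula for $h_\Psi$. It also shows that the columns of $\mathsf B,\dots,\mathsf A^{2k-2}\mathsf B$ are a basis of a complement of
$$\mathcal N=\bigcap_{j\le 2k-2}\ker\mathsf C\mathsf A^j .$$
Let $\mathcal U$ be the space of all $\hat v$. The radical of $\mathsf X$ on $\mathcal U$ is $\mathcal U_0=\{\hat v:v_{k-1}=0\}$, of dimension $m(k-1)$. By (6) and a dimension count, the $\mathsf X$-orthogonal complement of $\mathcal U$ is $\mathcal U^\perp=\mathcal N\oplus\mathcal U_0$. Hence $\mathsf X$ is nonsingular on $\mathcal N$, and
$$\operatorname{ind}\mathsf X=\operatorname{ind}\mathsf X|_{\mathcal U}+\dim\mathcal U_0+\operatorname{ind}\mathsf X|_{\mathcal U^\perp}=\mu+\operatorname{ind}\mathsf X|_{\mathcal N}.$$

The zero dynamics is the restriction of $\mathsf A-\mathsf B\psi_{2k-2}^{-1}\mathsf C\mathsf A^{2k-1}$ to $\mathcal N$. Its characteristic polynomial is a constant multiple of $w$. Since $\mathsf C$ vanishes on $\mathcal N$, (5) shows that the form $\mathsf X|_{\mathcal N}$ is nonincreasing along this dynamics. If the form is positive definite, no solution grows. If the dynamics is Hurwitz, the form is nonnegative. Both claims follow. $\square$

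### B. The Pick Matrix

The data $(\eta,\ell)$ define $\deg\eta+\ell$ linear functionals on strictly proper rational functions without poles at the roots of $\eta$. They are:

- the derivatives at each root of $\eta$, of all orders below its multiplicity;
- the coefficients of $s^{-1},\dots,s^{-\ell}$ at infinity.

For a real monic polynomial $f$ coprime to $\eta$, put
$$\beta_f=\frac{f^\sim}{f},\qquad \mathcal K_f(s,t)=\frac{1-\beta_f(s)\beta_f(t)}{s+t}.$$
The *Pick matrix* $\mathcal P_f$ is obtained by applying these functionals in $s$, and the corresponding functionals at the conjugate points in $t$. For example, a root $z$ of $\eta$ with $\operatorname{Re}z>0$ contributes the diagonal entry $(1-|\beta_f(z)|^2)/(2\operatorname{Re}z)$. If $\eta=1$ and $\ell=1$, then
$$\mathcal P_d=-2\operatorname{tr}A. \tag{7}$$

**Lemma 4.** (a) If $f$ is Hurwitz and $\deg f\ge\deg\eta+\ell$, then $\mathcal P_f>0$.

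(b) Suppose that $\beta_f-\beta_{f_1}$ is $O(s^{-2\ell})$ and vanishes at each root of $\eta$ at least to its multiplicity in $\eta\eta^\sim$. Then $\mathcal P_f=\mathcal P_{f_1}$.

*Proof:* (a) By Hermite's theorem [16], the polynomial $f(s)f(t)\mathcal K_f(s,t)$ has a positive definite coefficient matrix of size $\deg f$. The functionals are independent on $\{u/f:\deg u<\deg f\}$. Indeed, their common kernel corresponds to the multiples $u$ of $\eta$ of degree less than $\deg f-\ell$, and so has codimension $\deg\eta+\ell$.

(b) If $s+t\ne0$ at a pair of finite nodes, the entries involve only derivatives of $\beta$ of orders below the multiplicities in $\eta$. At an imaginary node of multiplicity $j$, use $\beta(t)\beta(-t)=1$ to write
$$\mathcal K(s,t)=-\beta(t)\,\frac{\beta(s)-\beta(-t)}{s+t}.$$
The entries then involve only derivatives of order below $2j$. In the variable $1/s$, infinity behaves as an imaginary node of multiplicity $\ell$. A pair consisting of infinity and a finite node causes no singularity. $\square$

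**Lemma 5.** If a normalized plant is stabilizable, then $\mathcal P_d>0$.

*Proof:* Let $\chi$ in (2) be Hurwitz. Since $\alpha$ is even and $\Gamma=\Gamma^\sim$,
$$\beta_\chi-\beta_d=\frac{d^\sim}{\chi}\Big(\alpha\det(I-G^\sim\Gamma)-\alpha\det(I-G\Gamma)\Big).$$
The expression $\alpha\det(I-X\Gamma)$ is a polynomial in $s$ and the entries of $X$, because $\alpha$ clears all minors of $\Gamma$. Hence the right side vanishes at each root of $\eta$ at least to the order of $\Phi$. It is also $O(s^{-r})$. Lemma 4 and (3) give $\mathcal P_d=\mathcal P_\chi>0$. $\square$

## V. Dynamic Coherent Controller

### A. Semidefinite Plants

Let $G$ be normalized and semidefinite. The real function $\operatorname{tr}\Phi(i\omega)/i$ is odd and not identically zero. Choose $\pi$ with a simple root at each of its sign changes, and with the sign for which
$$\Phi/\pi\ge0\quad\text{on the imaginary axis}.$$
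Write $\deg\pi=2k-1$. At each root $\sigma$ we have $\Phi(\sigma)=0$, so $G(\sigma)$ is Hermitian. On vector polynomials of degree less than $k$, define the Hermitian form
$$h(v)=-\sum_\sigma\frac{v(\sigma)^*G(\sigma)v(\sigma)}{\pi'(\sigma)} .$$

**Theorem 1.** Let $G$ be a normalized semidefinite plant with $n_u$ poles in the open right half plane, counted with multiplicity. Then $G$ is stabilizable if and only if
$$\operatorname{ind}h=n_u .$$
In that case at most $mk/2$ controller modes are needed. If $k=1$, a static controller suffices.

*Proof:* Put
$$Z=\frac G\pi-\sum_\sigma\frac{G(\sigma)}{\pi'(\sigma)(s-\sigma)}=C\pi(A)^{-1}(sI-A)^{-1}B .$$
This realization is minimal, and $Z+Z^\sim=\Phi/\pi$ is nonnegative on the axis and $O(s^{-2k-1})$. Thus $Z$ has a storage realization with $\operatorname{ind}\mathsf X_Z=n_u$. Since $G/\pi=O(s^{-2k})$, we have $h_Z=h$. Lemma 3(a) gives $\operatorname{ind}h\le n_u$.

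We also note the following. If $\Gamma(\infty)$ is invertible and $S=\Gamma^{-1}$ has pole polynomial $\alpha_S$, then
$$\chi=\text{const}\cdot d\,\alpha_S\det(G-S). \tag{8}$$

*Necessity.* Let $\Gamma$ be stabilizing. Small symmetric changes of $D_\Gamma=\Gamma(\infty)$ preserve stability, so we may take $D_\Gamma$ invertible. The poles of $S$ are the eigenvalues of $A_\Gamma-B_\Gamma D_\Gamma^{-1}C_\Gamma$. By Lemma 2, we may assume that they avoid the roots of $\pi$.

Put $W=G-S$ and $\Psi=W/\pi$. Partial fractions give $\Psi=Z+Y$, where
$$Y=Z_S+\sum_\sigma\frac{W(\sigma)}{\pi'(\sigma)(s-\sigma)} .$$
Here $Z_S+Z_S^\sim=0$, and $Z_S$ has pole polynomial $\alpha_S$. Each $W(\sigma)$ is Hermitian, and it is nonsingular by (8). Taking direct sums gives a storage realization of $Y$, with matrix $\mathsf X_Y$, and one of $\Psi$. For the latter, $w$ is a constant multiple of $\chi$. Lemma 3(b) yields
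$$n_u+\operatorname{ind}\mathsf X_Y=\mu .$$

By the formula for $h_\Psi$, there is a $\mu$-dimensional space of polynomials $v$ on which $h+h_Y=h_\Psi\le0$. In the realization of $Y$, the map $v\mapsto\hat v$ is injective, because $\hat v$ contains the $2k-1$ values $v(\sigma)$. Hence $h_Y$ is positive definite on a subspace of that space of dimension at least $\mu-\operatorname{ind}\mathsf X_Y=n_u$. The form $h$ is negative definite there, so $\operatorname{ind}h\ge n_u$.

*Sufficiency.* Let $\operatorname{ind}h=n_u$, and put $Z_\epsilon=Z+\epsilon\sum_\sigma I/(s-\sigma)$. Its form is $h+\epsilon\sum_\sigma\|v(\sigma)\|^2$. For small $\epsilon>0$, this form is nonsingular and has index $n_u$.

Let $y_0,\dots,y_{2k-2}$ be the first Markov parameters of $-Z_\epsilon$, and set $y_{2k-1}=0$. They are real and satisfy $y_j^T=(-1)^jy_j$. For $0\le i,j<k$, define the block matrices
$$\mathsf X_1=[(-1)^iy_{i+j}],\qquad \mathsf T=[(-1)^iy_{i+j+1}].$$
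The first is symmetric and nonsingular, with index $mk-n_u$. The second is skew-symmetric. Set
$$\mathsf A_1=\mathsf X_1^{-1}\mathsf T,\qquad \mathsf B_1=[I\ 0\ \cdots\ 0]^T,\qquad \mathsf C_1=\mathsf B_1^T\mathsf X_1 .$$
This is a storage realization of a function $Y_1$ with $Y_1+Y_1^\sim=0$. For $j<k$, the matrix $\mathsf A_1^j\mathsf B_1$ is block column $j$ of the identity. By (6), the first Markov parameters of $Y_1$ are $y_0,\dots,y_{2k-2}$. Thus $Z_\epsilon+Y_1=O(s^{-2k})$.

Choose a small real symmetric $W_\infty$ such that
$$(-1)^{k-1}W_\infty/\pi_*<0,\qquad \epsilon I+W_\infty/\pi'(\sigma)>0\ \text{ for all }\sigma . \tag{9}$$
Define
$$\Psi=Z_\epsilon+Y_1+\frac{W_\infty}\pi=Z+Y_1+\sum_\sigma\frac{\epsilon I+W_\infty/\pi'(\sigma)}{s-\sigma}.$$
Then $\pi\Psi$ is proper, with value $W_\infty$ at infinity. The direct sum storage realization has index $n_u+(mk-n_u)=mk=\mu$. By Lemma 3(b), $w$ has no root in the open right half plane.

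Put $S=G-\pi\Psi$. This function is lossless, and $S(\infty)=-W_\infty$. It differs from $-\pi Y_1$ by a polynomial, so $\alpha_S$ divides $\det(sI-\mathsf A_1)$. Therefore $\Gamma=S^{-1}$ is lossless and has McMillan degree at most $mk$. By (8), $\chi$ divides $w$. If $k=1$, then $\mathsf T=0$ and $S$ is constant.

It remains to remove imaginary roots of $\chi$. Write $G-S=W_0+W_\infty$. Here $W_0$ is strictly proper, does not depend on $W_\infty$, and satisfies $W_0-W_0^\sim=\Phi$. The pole polynomial of $W_0$ differs from $d\alpha_S$ only by common roots of $d$ and $\alpha_S$, and these are not imaginary. By (8), the other roots of $\chi$ are the eigenvalues of a minimal realization of $W_0$ under the static feedback $-W_\infty^{-1}$. Lemma 2 moves them off the axis by an arbitrarily small change of $W_\infty$. Conditions (9) are open, so $\chi$ is then Hurwitz. $\square$

For one port, the inertia test can be replaced by the Pick test. We will need this form of the result.

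**Lemma 6.** Let $g=b/d$ be a scalar plant, where $d$ is monic of degree $n$ and coprime to both $b$ and $d^\sim$. Suppose that
$$bd^\sim-b^\sim d=\pi\eta\eta^\sim$$
has degree $2n-2\ell-1$, and that $\pi$ has only simple imaginary roots. If $\mathcal P_d>0$, then $g$ is stabilizable.

*Proof:* The plant is normalized, $\pi$ is as in Theorem 1, and $n=k+\deg\eta+\ell$. Let $(\mathsf A,\mathsf B,\mathsf L)$ be a minimal real realization of $\eta/d$. Let $\mathsf X$ be the unique solution of $\mathsf A^T\mathsf X+\mathsf X\mathsf A=-\mathsf L^T\mathsf L$. It is nonsingular by observability, and has index $n_u$.

The function $Z_1=\mathsf B^T\mathsf X(sI-\mathsf A)^{-1}\mathsf B$ satisfies $Z_1+Z_1^\sim=\eta\eta^\sim/(dd^\sim)=Z+Z^\sim$. Since $d$ and $d^\sim$ are coprime, $Z_1=Z$. By Lemma 3(a), $h$ is the form $\mathsf X$ on
$$\mathcal U=\operatorname{span}(\mathsf B,\dots,\mathsf A^{k-1}\mathsf B).$$

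Put $\varphi(s)=\mathsf L(sI-\mathsf A)^{-1}$. The identity $\mathsf A+\mathsf X^{-1}\mathsf L^T\mathsf L=-\mathsf X^{-1}\mathsf A^T\mathsf X$ shows that $1-\varphi\mathsf X^{-1}\mathsf L^T=\pm\beta_d$. Multiply the identity $\mathsf A\mathsf X^{-1}+\mathsf X^{-1}\mathsf A^T=-\mathsf X^{-1}\mathsf L^T\mathsf L\mathsf X^{-1}$ by $\varphi(s)$ on the left and $\varphi(t)^T$ on the right. This gives
$$\mathcal K_d(s,t)=\varphi(s)\mathsf X^{-1}\varphi(t)^T .$$
Hence $\mathcal P_d=V\mathsf X^{-1}V^*$, where the $n-k$ rows of $V$ are the Pick functionals applied to $\varphi$.

For $j<k$ we have $\varphi\mathsf A^j\mathsf B=s^j\eta/d$, and every Pick functional annihilates this function. So the range of $\mathsf X^{-1}V^*$ is $\mathsf X$-orthogonal to $\mathcal U$. Since $\mathcal P_d>0$, this range has dimension $n-k$ and $\mathsf X$ is positive definite on it. It is therefore a complement of $\mathcal U$, and $\operatorname{ind}h=n_u$. Theorem 1 applies. $\square$

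### B. Indefinite Plants

We reduce an indefinite plant to a scalar one by combining its ports with frequency dependent weights. Such a reduction normally creates new zeros of $\Phi$, and hence new Pick conditions. The next two lemmas show that all new zeros can be made simple and imaginary. Zeros of this kind impose no condition in Lemma 6.

**Lemma 7.** Let $\varrho$ be a real even polynomial which is positive somewhere on the imaginary axis. Let $f$ be a real Hurwitz polynomial, and let $b$ be a real polynomial coprime to $f$. Given a finite set $\mathcal S$ and an integer $j\geq 1$, there are real polynomials $P,Q$ such that:

- $f$ divides $P-bQ$;
- $Q/P=O(s^{-j})$;
- $PP^\sim-\varrho QQ^\sim$ has only simple imaginary roots, none in $\mathcal S$.

*Proof:* Choose a real even polynomial $e$ with simple imaginary roots, all outside $\mathcal S$ and at points where $\varrho>0$. Take its degree much larger than $j$, $\deg f$ and $\deg\varrho$. By the Chinese remainder theorem, there is a real $u$ of degree at most $2\deg f$ with
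$$bu\equiv e\pmod f,\qquad u\equiv0\pmod{f^\sim}.$$
After adding a constant multiple of $ff^\sim$, we may assume that $u$ is nonzero at the roots of $e$. Put
$$T_\epsilon=\begin{bmatrix}e&\epsilon\varrho u^\sim\\ \epsilon u&e\end{bmatrix}.$$

The determinant $e^2-\epsilon^2\varrho uu^\sim$ has degree $2\deg e$ and is real on the imaginary axis. It is negative at each root of $e$. For small $\epsilon>0$, it is positive at fixed nearby points on either side. Thus all its roots are simple, imaginary and outside $\mathcal S$. Different positive values of $\epsilon$ give coprime determinants, because $e$ is coprime to $\varrho uu^\sim$.

Choose distinct small positive numbers $\epsilon_1,\dots,\epsilon_J$ with sum one. Matrices of the form on the right below are closed under multiplication, so we can write
$$T_{\epsilon_1}\cdots T_{\epsilon_J}=\begin{bmatrix}P&\varrho Q^\sim\\ Q&P^\sim\end{bmatrix}.$$
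Taking determinants proves the third claim. The second follows from $T_\epsilon/e=I+O(s^{-j})$. Finally, $u^\sim\equiv0\pmod f$, so the factors are triangular modulo $f$. Hence $P\equiv e^J$ and $Q\equiv e^{J-1}u$ modulo $f$, which gives $P\equiv bQ$. $\square$

**Lemma 8.** Let $G$ be an indefinite plant whose pole polynomial $d$ has simple roots and is coprime to $d^\sim$. There is a real vector polynomial $\xi$, of some degree $L\geq1$, such that
$$dd^\sim\xi^\sim\Phi\xi=\pi_1\eta\eta^\sim ,$$
where $\pi_1$ has only simple imaginary roots. Moreover, $\xi^\sim\Phi\xi$ has exact order $s^{2L-2\ell-1}$ at infinity.

*Proof:* At a root of $d$, the matrix $dd^\sim\Phi$ equals $d^\sim\cdot(dG)$, which is nonzero. By symmetry it is also nonzero at the roots of $d^\sim$. At all other points it vanishes to the same order as $\Pi$. Hence the polynomial matrix
$$\mathcal H=dd^\sim\Phi/\delta$$
vanishes nowhere. Its normal rank is at least two. It satisfies $\mathcal H^\sim=\zeta\mathcal H$, where $\zeta=1$ if $\delta$ is odd and $\zeta=-1$ if $\delta$ is even. On the imaginary axis we regard $\mathcal H$ as a Hermitian form, dividing by $i$ when $\zeta=-1$.

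Let $\xi_0=v_0s+v_1$ and $a=\xi_0^\sim\mathcal H\xi_0$. For almost all real $v_0,v_1$, the following hold.

(i) *The vector $\mathcal H\xi_0$ vanishes nowhere.* For complex coefficients, the equation $\mathcal H(z)\xi_0(z)=0$ has codimension at least two for all but finitely many $z$. At the remaining points it has codimension at least one. The exceptional coefficients therefore lie in a proper algebraic set.

(ii) *The imaginary roots of $a$ are simple and are not roots of $\pi_0$.* For $\omega\ne0$, the value $\xi_0(i\omega)$ ranges over $\mathbb C^m$. Where (i) holds, $a(i\omega)$ thus has nonzero differential with respect to $(v_0,v_1)$. The parametric form of Sard's theorem makes all nonzero imaginary roots simple. They generically avoid the roots of $\pi_0$, since $\mathcal H$ is nonzero there.

It remains to check the origin. If $\zeta=1$, then $\mathcal H(0)$ is symmetric and $a(0)=v_1^T\mathcal H(0)v_1\neq0$. If $\zeta=-1$, then $\pi_0(0)\ne0$, the matrix $\mathcal H(0)$ is skew-symmetric, and
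$$a'(0)=2v_1^T\mathcal H(0)v_0+v_1^T\mathcal H'(0)v_1\ne0 .$$

(iii) *The function $\xi_0^\sim\Phi\xi_0$ has exact order $s^{1-2\ell}$.* Write $\Phi=\Phi_rs^{-r}+\Phi_{r+1}s^{-r-1}+\cdots$. For odd $r$, the matrix $\Phi_r$ is symmetric, and the leading coefficient is $-v_0^T\Phi_rv_0$. For even $r$, it is skew-symmetric, and the leading coefficient is $-2v_0^T\Phi_rv_1-v_0^T\Phi_{r+1}v_0$. Both are generically nonzero.

Fix such a $\xi_0$. Write $a=a_0ff^\sim$, where $f$ is Hurwitz and $a_0$ has only imaginary roots. Choose $\omega_0>0$ such that $\mathcal H(i\omega_0)$ is indefinite and $a(i\omega_0)\ne0$. Choose a real vector polynomial $\xi_1$ of degree at most one such that this form has opposite signs at $\xi_0(i\omega_0)$ and $\xi_1(i\omega_0)$. This is an open condition. By (i), we may also require that $b=\xi_0^\sim\mathcal H\xi_1$ be coprime to $f$. Put
$$\varrho=bb^\sim-\zeta a\,\xi_1^\sim\mathcal H\xi_1,\qquad \xi_2=a\xi_1-b\xi_0 .$$
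Then $\varrho$ is even and $\varrho(i\omega_0)>0$. Direct calculation gives
$$\xi_0^\sim\mathcal H\xi_2=0,\qquad \xi_2^\sim\mathcal H\xi_2=-a\varrho .$$

Apply Lemma 7, with $\mathcal S$ the set of roots of $\pi_0a_0$ and with $j$ large. The vector
$$\xi=\frac{P\xi_0+Q\xi_2}{f}=\frac{P-bQ}{f}\,\xi_0+a_0f^\sim Q\,\xi_1$$
is a polynomial, and
$$\xi^\sim\mathcal H\xi=a_0(PP^\sim-\varrho QQ^\sim).$$
So we may take $\pi_1=\pm\pi_0a_0(PP^\sim-\varrho QQ^\sim)$. Since $\xi=(P/f)(\xi_0+O(s^{-1}))$, the order at infinity follows from (iii). $\square$

**Theorem 2.** A normalized indefinite plant is stabilizable if and only if $\mathcal P_d>0$.

*Proof:* Necessity is Lemma 5. For sufficiency we close two loops of rank one, using the same calculation each time.

Let $\xi$ be a real vector polynomial of degree $L$ with $\xi^\sim\Phi\xi\ne0$. Let $e$ be a monic even polynomial of degree $2L$ with simple imaginary roots. Suppose that $b=d\,\xi^\sim G\xi$ is coprime to $de$. For real $\epsilon$, put
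$$\Gamma_\epsilon=\epsilon\,\xi\xi^\sim/e,\qquad d_\epsilon=de-\epsilon b .$$
The function $\Gamma_\epsilon$ is lossless, and
$$bd_\epsilon^\sim-b^\sim d_\epsilon=e\,dd^\sim\xi^\sim\Phi\xi,\qquad \beta_{d_\epsilon}-\beta_d=\epsilon\,\frac{dd^\sim\xi^\sim\Phi\xi}{d\,d_\epsilon}. \tag{10}$$
For all but finitely many $\epsilon$, the polynomial $d_\epsilon$ has simple roots and is coprime to any prescribed nonzero polynomial. By the first identity, it is then coprime to $d_\epsilon^\sim$. By the second identity and Lemma 4(b), $\mathcal P_{d_\epsilon}=\mathcal P_d$. We always choose such an $\epsilon\neq0$, with $d_\epsilon$ also coprime to $de\delta$.

*Step 1: reduction to the hypothesis of Lemma 8.* Choose $\omega_0>0$ such that $d(i\omega_0)\ne0$ and $\Phi(i\omega_0)/i$ is indefinite. Take $e=s^2+\omega_0^2$ and a generic $\xi$ of degree one.

Each root $z$ of $de$ is nonzero, and $(dG)(z)\ne0$ there. At the roots of $d$, this follows from minimality and cyclicity. Since $\xi(z)$ and $\xi(-z)$ are independent linear functions of the coefficients, $b$ is generically coprime to $de$. For the same reason, $\xi^\sim\Phi\xi\ne0$.

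The feedback $\Gamma_\epsilon$ produces the plant
$$G_\epsilon=G+\frac{\epsilon\, d\,G\xi\,\xi^\sim G}{d_\epsilon}.$$
At a root of $d_\epsilon$ we have $\xi^\sim G\xi=e/\epsilon\neq0$, so this root is a pole of $G_\epsilon$. Thus the loop is minimal and has pole polynomial $d_\epsilon$. It is indefinite and has the same $r$.

We check that $\eta$ is unchanged. Put $D_\epsilon=D-\Gamma_\epsilon N$ and $\Phi_\epsilon=G_\epsilon-G_\epsilon^\sim$. Then $\Pi=D_\epsilon^\sim\Phi_\epsilon D_\epsilon$ by (4), and $\det D_\epsilon$ is a constant multiple of $d_\epsilon/e$. There are three kinds of points.

- Away from the roots of $e\,d_\epsilon d_\epsilon^\sim$, the matrices $\Pi$ and $\Phi_\epsilon$ vanish to the same order.
- At the roots of $d_\epsilon d_\epsilon^\sim$, the matrix $\Phi_\epsilon$ has a pole and $\delta$ is nonzero.
- At $i\omega_0$, the matrix $D_\epsilon$ has at most a simple pole, with residue of rank at most one. A double zero of $\Phi_\epsilon$ would give $\operatorname{rank}\Pi(i\omega_0)\le1$, contrary to the choice of $\omega_0$.

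So the only possible new zeros are simple ones at $\pm i\omega_0$, and these do not enter $\eta$.

If $\Gamma$ stabilizes $G_\epsilon$, then $\Gamma_\epsilon+\Gamma$ stabilizes $G$. We may therefore replace $G$ by $G_\epsilon$.

*Step 2: reduction to one port.* Take $\xi$ from Lemma 8, so that
$$bd^\sim-b^\sim d=\pi_1\eta\eta^\sim .$$
The right side has no root in common with $d$, so $b$ is coprime to $d$. Choose $e$ coprime to $\pi_1\eta$. An imaginary root of $b$ is also a root of $b^\sim$, and hence of $\pi_1\eta\eta^\sim$. So $b$ is coprime to $e$.

By (10), the scalar plant $b/d_\epsilon$ satisfies Lemma 6, with $\pi=e\pi_1$, with the same $\eta$ and $\ell$, and with $\mathcal P_{d_\epsilon}>0$. Hence there is a proper even function $c_1/c_0$ such that $c_0d_\epsilon-c_1b$ is Hurwitz. Define
$$\Gamma=\Big(\epsilon+\frac{c_1}{c_0}\Big)\frac{\xi\xi^\sim}{e}.$$
This function is lossless and has rank at most one, so its pole polynomial divides $c_0e$. By (2), $\chi$ divides $c_0d_\epsilon-c_1b$. $\square$

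### C. Prescribed Damping and Guaranteed Cost

By (7), an indefinite plant with $\eta=1$ and $\ell=1$ is stabilizable exactly when $\operatorname{tr}A<0$. Normalization changes none of these quantities. This observation covers two large classes of systems.

**Theorem 3.** (a) Let the plant and $F$ be arbitrary, and let $\Omega_K\ne0$. A stabilizing controller with this coupling and finitely many extra undamped modes exists if and only if the hidden modes of the plant have negative real parts and
$$\operatorname{tr}A+\operatorname{tr}A_K<0 .$$
For one cavity with decay rate $\kappa_K>0$, the inequality is $\kappa_K>\operatorname{tr}A$.

(b) Fix $n_P\geq1$, $m\ge2$ and a positive number of plant channels. For all $(M_P,\Lambda_P,F)$ outside a proper real algebraic set, a stabilizing closed controller exists if and only if $\operatorname{tr}A_P<0$.

*Proof:* (a) Adjoin the prescribed controller modes to the plant. Their transfer function is $D_K^{-1}$, where $D_K=(2\theta)^{-1}s-\Omega_K$. They add no hidden mode. Their block of $\Pi$ is the nonzero constant $D_K^\sim-D_K=2\Omega_K$, so the enlarged plant has $\delta=1$ and $r=2$. It is indefinite, because $\Omega_K/i$ is Hermitian, nonzero and traceless. Theorem 2 now applies.

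(b) Put $d_P=\det(sI-A_P)$. The entries of $d_Pd_P^\sim\Phi$ are polynomials of degree at most $4n_P-2$, with coefficients polynomial in the data. The data for which these entries have a common zero, or all have lower degree, form an algebraic set.

Outside that set there are no hidden modes, $\delta=1$ and $r=2$. The coefficient $\Phi_2$ is then skew-symmetric and nonzero, so the plant is indefinite at high frequency. It remains to find one point outside the set.

Take uncoupled modes with distinct positive frequencies, and one channel $L_P=\epsilon\sum_j(q_j+ip_j)$. For small $\epsilon>0$, the matrix $A_P$ is Hurwitz with simple eigenvalues. For $F=I$ we have $\Pi=2\Omega_P$. As in Lemma 8, the corresponding matrix $\mathcal H=d_Pd_P^\sim\Phi$ vanishes nowhere and has normal rank at least two.

For a generic real row $f_1$, the dimension count in (i) shows that $f_1\mathcal H$ vanishes nowhere. Also $f_1\mathcal Hf_1^T\neq0$, because $f_1Gf_1^T$ is nonzero, stable and strictly proper, and hence not even. For a generic second row $f_2$, the polynomial $f_1\mathcal Hf_2^T$ has degree $4n_P-2$ and is coprime to $f_1\mathcal Hf_1^T$. Take $f_1,f_2$ as rows of $F$, and set all further ports and channels to zero. $\square$

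Now add the perturbation $\frac12x^TE^T\Delta Ex$ of [1], where $\Delta$ is real symmetric and $\|\Delta\|\le2/\gamma$. The cost is the long-time average of $\langle\bar x^T\mathcal R\bar x\rangle$, for an initial state with finite second moments. Here
$$\mathcal R=\operatorname{diag}(R,0)+\rho(\bar F^TK\bar F)^2,\qquad R>0,\quad\rho>0 .$$
A *guaranteed cost controller* stabilizes the system and bounds this cost uniformly for all admissible $\Delta$.

**Corollary 1.** A guaranteed cost controller exists for some finite $\gamma$ if and only if the nominal system has a stabilizing controller, as decided above.

*Proof:* Necessity follows by taking $\Delta=0$. Conversely, let $\mathcal A$ be Hurwitz, and solve $\mathcal A^TX+X\mathcal A=-\mathcal R-I$. The perturbation changes $\mathcal A$ by a matrix of norm at most $4\|E\|^2/\gamma$. For $\gamma>8\|X\|\|E\|^2$, the perturbed drift therefore satisfies
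$$\mathcal A_\Delta^TX+X\mathcal A_\Delta+\mathcal R<0 .$$
The symmetrized second moments obey a Lyapunov equation with diffusion matrix $\mathcal D=4\Theta\operatorname{Re}(\Lambda^\dagger\Lambda)\Theta^T$, where $\Lambda=\operatorname{diag}(\Lambda_P,\Lambda_K)$. Hence the cost is at most $\operatorname{tr}(X\mathcal D)$. $\square$

### D. Numerical Procedure

To decide stabilizability, adjoin the prescribed controller modes, check the hidden modes, and normalize the remaining plant. The type of the plant is found from the signs of the coefficients of the characteristic polynomial of $\Phi(i\omega)/i$, which are rational functions of $\omega$. Then compute either the inertia of $h$, of size $mk<mn$, or that of $\mathcal P_d$, of size at most $n$. No search over controllers or controller orders is involved.

## VI. Illustrative Example

Consider one damped mode and one amplified mode, with
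$$M_P=\tfrac12I,\qquad L_P=\begin{bmatrix}q_1+ip_1\\ (q_2-ip_2)/\sqrt2\end{bmatrix},\qquad Fx=q_1+\sqrt\lambda\,q_2,\quad\lambda>0 .$$
There are no hidden modes, and $\operatorname{tr}A_P=-2$. We have
$$g=-\frac2{s^2+4s+5}-\frac{2\lambda}{s^2-2s+2},\qquad d=s^4+2s^3-s^2-2s+10,$$
$$dd^\sim\Phi=8s\big[(2-\lambda)s^4+6\lambda s^2+8-25\lambda\big].$$
Put $\lambda_0=(29-3\sqrt{65})/16\approx0.3008$. The exact ranges are as follows.

| Controller | Stabilizable exactly for |
|---|---|
| Static Hamiltonian | $\frac12<\lambda<2$ |
| Closed dynamic | $\lambda_0<\lambda<\frac8{25}$ or $\frac12<\lambda<2$ |
| One lossy cavity and undamped modes | all $\lambda>0$ |

The first row follows from the Routh–Hurwitz test, and the last from Theorem 3(a). For the second row, view the bracket as a polynomial in $s^2$.

- For $\lambda\le\lambda_0$ or $\lambda\ge2$, it has no sign change on the negative axis. Thus $k=1$, and by Theorem 1 dynamics cannot help.
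- For $\lambda_0<\lambda<8/25$, it has two distinct negative roots. Thus $\eta=1$, $\ell=1$ and $\mathcal P_d=4$, so Lemma 6 applies.
- For $\lambda=8/25$, we have $\eta=s$ and $\mathcal K_d(0,0)=-2/5$. Lemma 5 excludes stabilization.
- For $8/25<\lambda\le1/2$, it has roots $-\omega_1^2<0$ and $z^2$, where $0<z\le1$. Since $d(z)-d(-z)=4z(z^2-1)\le0$ and $d(z)>0$, we have $\beta_d(z)\ge1$. Lemma 5 again excludes stabilization.

For instance, no static controller works at $\lambda=5/16$. The single undamped mode
$$\Gamma=\frac{8(10s^2-13)}{3(s^2+25)}$$
gives the Hurwitz polynomial $\chi=s^6+2s^5+94s^4+8s^3+84s^2+2s+3$.

Now fix $\lambda\in(8/25,1/2)$, so that $\beta_d(z)>1$. Take a second, independent copy of this plant, with its frequencies and rates multiplied by $\tau>1$. Its transfer function is $g_\tau(s)=\tau^{-1}g(s/\tau)$. The pair has four modes and two ports.

**Theorem 4.** Neither $g$ nor $g_\tau$ can be stabilized by a closed controller. For every $\tau>1$, the pair $\operatorname{diag}(g,g_\tau)$ can. The least number of controller modes needed tends to infinity as $\tau\downarrow1$.

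*Proof:* The first claim was shown above for $g$, and follows for $g_\tau$ by rescaling time.

The two diagonal entries of $\Phi(i\omega)/i$ have opposite signs for $\omega_1<\omega<\tau\omega_1$, so the pair is indefinite. The entries of $\Pi$ have only the simple common root $0$, and $r=3$. Thus $\eta=1$ and $\ell=1$. The trace is $-2(1+\tau)<0$, so Theorem 2 proves the second claim.

Suppose that controllers $\Gamma$ of bounded degree stabilize the pair along a sequence $\tau\downarrow1$. The polynomials
$$c_0=\alpha,\qquad c_1=\alpha\Gamma_{11},\qquad c_2=\alpha\Gamma_{22},\qquad c_3=\alpha\det\Gamma$$
are real, even and of bounded degree. On the imaginary axis,
$$c_1c_2-c_0c_3=\alpha^2|\Gamma_{12}|^2\ge0 .$$
Rescale their joint coefficient vector to norm one, and pass to a convergent subsequence. The limit is nonzero and satisfies $c_1c_2\ge c_0c_3$ on the axis. The rescaled closed loop polynomials converge to
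$$\chi_\infty=d^2\big(c_0-(c_1+c_2)g+c_3g^2\big).$$

We claim that $\chi_\infty\ne0$. Choose an imaginary point where $g$ is not real and the $c_j$ are not all zero. There the bracket is a real polynomial of degree at most two in $g$, with discriminant
$$(c_1+c_2)^2-4c_0c_3\ge(c_1-c_2)^2\ge0 .$$
It can vanish at a nonreal $g$ only if $c_0=c_3=c_1+c_2=0$. Then $c_1c_2\ge0$ forces all $c_j$ to vanish, which proves the claim.

As a nonzero limit of Hurwitz polynomials, $\chi_\infty$ has no root in the open right half plane. Hence $\chi_\infty(z)\neq0$ and $|\chi_\infty(-z)|\le|\chi_\infty(z)|$. But $g(-z)=g(z)$ and the $c_j$ are even, so
$$\chi_\infty(-z)=\beta_d(z)^2\chi_\infty(z).$$
This contradicts $\beta_d(z)>1$. $\square$

## VII. Conclusions

We have characterized the linear quantum systems which a directly coupled linear controller can stabilize, when its field couplings are prescribed and undamped modes may be added freely. Besides stability of the hidden modes, the condition is an inertia count for normalized semidefinite plants and positivity of a Pick matrix for normalized indefinite ones. One lossy cavity reduces it to a trace inequality. Undamped modes can stabilize plants which no static Hamiltonian can, and their number cannot be bounded in terms of the plant dimensions. These results settle the existence of guaranteed cost controllers for sufficiently small Hamiltonian uncertainty. The optimal cost at a prescribed uncertainty level remains open.
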